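# Gaussian bounds and limiting convergence rates for the Gibbs sampler on AR(1) state space models with log-concave measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Gibbs sampler for the states of a Gaussian AR(1) process, with known parameters, observed through smooth log-concave measurement densities. Its $L^2$ convergence rate lies between the rates of two Gaussian models. Their measurement precisions are the arithmetic and harmonic posterior means of the measurement curvatures, which we assume finite. The bounds hold for any division of the states into consecutive blocks, and they coincide in the Gaussian case treated by Pitt and Shephard.

We then take $n$ observations generated with additive noise whose curvature is positive and has a Lipschitz logarithm. This class includes the stochastic volatility model. Let $\phi$ be the autoregressive coefficient and $\sigma^2$ the innovation variance. We find the first order behaviour of the single move rate when $\sigma\to0$, $1-\phi=O(\sigma)$ and $n\sigma\to\infty$. If $\sigma\log n\to0$, the Pitt–Shephard formula holds with the Fisher information in place of the noise precision. If $\sigma\log n$ has a positive limit, that formula fails for every non-Gaussian noise in the class, and a variational formula replaces it. For fixed $\sigma$ and $0<\phi<1$, the single move rate for the stochastic volatility model tends almost surely to $4\phi^2/(1+\phi^2)^2$.

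KEYWORDS: Blocking; Convergence rates; Fisher information; Gibbs sampling; Large deviations; Log-concavity; Stochastic volatility.

## 1 Introduction

The Gibbs sampler of Geman and Geman (1984) and Gelfand and Smith (1990) is a standard way to simulate the latent variables of a Bayesian model. Carlin, Polson, and Stoffer (1992) applied it to non-Gaussian state space models by updating one state at a time. This single move sampler is easy to construct but slow for persistent series, which led Shephard and Pitt (1997), among others, to update blocks of states.

Pitt and Shephard (1999) quantified the difficulty using the Gaussian theory of Roberts and Sahu (1997). Suppose an AR(1) process with coefficient $\phi$ and innovation variance $\sigma^2$ is observed at $n$ times in Gaussian noise of variance $\sigma_\varepsilon^2$. Their Theorem 1 places the single move convergence rate $\rho$ between

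$$4a^2\cos^2\Big(\frac{\pi}{n+1}\Big)\quad\text{and}\quad 4a^2,\qquad a=\frac{\phi}{1+\phi^2+\sigma^2\sigma_\varepsilon^{-2}}. \tag{1}$$

They offered this as a guide to non-Gaussian models, such as the stochastic volatility (SV) model, where the sampler is really needed. Their theorem does not say what should then replace $\sigma_\varepsilon^{-2}$, or whether any replacement gives the right rate.

Several approaches to non-Gaussian targets are now available. Roberts and Sahu (2001) estimate rates by Gaussian approximation, and Ascolani and Zanella (2024) justify such approximations for hierarchical models through Bernstein–von Mises limits. Wang and Wu (2014) bound the rate under a Dobrushin condition, and Singh, Lindsten, and Moulines (2017) verify a related condition for blocked samplers on strongly mixing hidden Markov models. Ascolani, Lavenant, and Zanella (2024) bound the random scan rate in terms of the condition number of a strongly log-concave target. Goyal, Deligiannidis, and Kantas (2025) work under isoperimetric assumptions, and Kwon (2026) compares random and deterministic scans.

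To our knowledge, none of this work determines the rate for the models considered here. Bounds based on extreme curvatures are poorly suited to the SV model, whose measurement curvature has infimum zero and supremum infinity. The recent survey of Fearnhead and Sherlock (2025) assesses single move sampling for that model by simulation.

Section 2 extends (1) to smooth log-concave measurement densities. Theorem 1 bounds the rate on both sides by Gaussian rates, with no multiplicative constants, for single move and block samplers. Apart from a proper posterior it requires only that the curvatures have finite posterior means. For stationary SV and Poisson models it determines $1-\rho^{1/2}$ to within a factor that depends on neither $n$ nor the data.

Section 3 treats the single move sampler on data generated with additive noise, under a regularity condition on its curvature. Theorem 2 gives the exact limit of $(1-\rho)/\sigma^2$ for persistent models with $n\sigma\to\infty$. As the limit of $\sigma\log n$ increases from zero to infinity, the quantity replacing $\sigma_\varepsilon^{-2}$ falls continuously from the Fisher information of the noise to its least curvature. Theorem 3 gives the limit as $n\to\infty$ for fixed $\sigma$ and $0<\phi<1$ when the noise has an exponential tail. Proofs are in the Appendix.

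## 2 Convergence rates for log-concave measurement densities

Let $n\ge2$, $\sigma>0$, $|\phi|\le1$ and

$$\alpha_t=\phi\alpha_{t-1}+\eta_t,\qquad \eta_t\sim\mathrm{NID}(0,\sigma^2),\qquad \alpha_1\sim\mathrm N\{0,\sigma^2/(1-\phi^2)\}.$$

When $|\phi|=1$ we give $\alpha_1$ a flat prior. The observations are independent given the states. Write $U_t(z)$ for minus the log-density of $y_t$ given $\alpha_t=z$, and assume that $U_t$ is convex and smooth ($C^\infty$) on $\mathbb R$. We call $U_t''$ the measurement curvature. The posterior of the states is

$$\Pi(dx)\propto e^{-W(x)}dx,\qquad W(x)=\tfrac12x'Qx+\sum_{t=1}^nU_t(x_t).$$

Here $\sigma^2Q$ is tridiagonal, with diagonal $(1,1+\phi^2,\dots,1+\phi^2,1)$ and off-diagonal entries $-\phi$. We assume that $\Pi$ is proper, which is automatic if $|\phi|<1$.

Divide $\{1,\dots,n\}$ into at least two disjoint blocks of consecutive times. A sweep draws each block once from its full conditional distribution, in a fixed order. The single move sampler has blocks of length one. If $P$ is the Markov operator of a sweep, the convergence rate is

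$$\rho=\lim_{k\to\infty}\|P^k\|^{1/k},$$

where the norm is taken on the functions in $L^2(\Pi)$ with mean zero.

Let $u$ and $v$ collect the states in the odd and even numbered blocks. For $h\in[0,\infty)^n$ define

$$M(h)=Q+\operatorname{diag}(h)=\begin{pmatrix}M_u&-J\\-J'&M_v\end{pmatrix},\qquad \rho_G(h)=\big\|M_u^{-1/2}JM_v^{-1/2}\big\|^2 .$$

This is the rate for Gaussian measurements with precisions $h_t$. For single moves and $h_t=\sigma_\varepsilon^{-2}$ it is the rate bounded in (1). With $M^\circ(h)=\operatorname{diag}(M_u,M_v)$, which is always positive definite, we have

$$1-\rho_G(h)^{1/2}=\min_{\psi\ne0}\frac{\psi'M(h)\psi}{\psi'M^\circ(h)\psi}. \tag{2}$$

The precisions we need are the arithmetic and harmonic posterior means of the curvatures,

$$h^A_t=E_\Pi\,U_t''(x_t),\qquad h^H_t=\big[E_\Pi\{1/U_t''(x_t)\}\big]^{-1},$$

with the conventions $1/0=\infty$ and $1/\infty=0$.

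**Theorem 1:** *In the model above, suppose that every $h_t^A$ is finite. Then, for any such blocks and any order of updating,*

$$\rho_G(h^A)\;\le\;\rho\;\le\;\rho_G(h^H).$$

The lower bound comes from a Cramér–Rao argument. The upper bound builds on two earlier ideas. One is Veysseire's (2011) harmonic mean bound for the spectral gap of a diffusion, which we need in a matrix form. The manipulation of Bochner's formula behind it also appears in Klartag (2023). The other is to analyse a Gibbs step by interpolating it with a diffusion, as in Chen, Chewi, Salim, and Wibisono (2022) and Yuan, Fan, Liang, Wibisono, and Chen (2023). We run the diffusion in the canonical coordinates of the comparison model, and this is why no constant is lost.

**Corollary 1:** *Under the assumptions of Theorem 1, for the single move sampler and any set $S$ of $k$ consecutive times,*

$$\frac{4\phi^2\cos^2\{\pi/(k+1)\}}{(1+\phi^2+\sigma^2\max_{t\in S}h_t^A)^2}\;\le\;\rho\;\le\;\frac{4\phi^2}{(1+\phi^2+\sigma^2\min_{t\le n} h_t^H)^2}.$$

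For Gaussian noise and $k=n$ these are the endpoints in (1).

**Corollary 2:** *Suppose that $|\phi|<1$ and that each $U_t''(z)$ is a non-negative multiple of $e^{z}$ or $e^{-z}$. Then, for all data, all $n$ and any blocks as above,*

$$\exp\Big(-\frac{\sigma^2}{1-\phi^2}\Big)\;\le\;\frac{1-\rho^{1/2}}{1-\rho_G(h^A)^{1/2}}\;\le\;1 .$$

This covers the SV model and Poisson counts with a log link. At $\phi=0.98$ and $\sigma^2=0.02$, the values in Pitt and Shephard's exchange rate example, the left side exceeds $0.60$. Thus $n$ posterior means and one tridiagonal eigenvalue problem give the single move value of $1-\rho^{1/2}$ to within a factor of $1.66$.

## 3 Limiting rates for additive noise

### 3.1 Background

From now on we use the single move sampler, take $0<\phi\le1$, and regard the data as generated by

$$y_t=\alpha_t+\varepsilon_t .$$

The $\varepsilon_t$ are independent of each other and of the states. Their common density is $e^{-V}$, where $V$ is a fixed smooth function satisfying

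$$V''>0,\qquad |V'''|\le LV''\quad\text{for some }L<\infty. \tag{3}$$

Thus $U_t(z)=V(y_t-z)$. Condition (3) holds for Gaussian, logistic, hyperbolic and log-gamma noise. When $\phi=1$ the value of $\alpha_1$ used to generate the data does not affect $\rho$. The Fisher information of the noise is

$$I=E\,V'(\varepsilon)^2=E\,V''(\varepsilon).$$

When $\sigma$ is small, the slowest functions of the states involve about $1/\sigma$ consecutive times. Over a typical stretch of that length the curvatures average to $I$. A series of length $e^{c/\sigma}$, however, also contains stretches whose probability is as small as $e^{-c/\sigma}$, and the least informative stretch sets the rate.

This mechanism is familiar from Lifshitz tails for random Schrödinger operators; see König (2016). The additional difficulty here is that the $h^A_t$ are not independent. Each of them is a posterior mean that depends on the whole series.

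### 3.2 The effective precision

We describe a stretch on the time scale $s=\sigma t$, and dots denote derivatives in $s$. Fix $\kappa\ge0$. A *profile* is a pair $(b,p)$ of the following kind.

- The function $b(s)$ has compact support and a Lipschitz derivative. It represents a displacement of the states.
- The function $p_s(z)\ge0$ is bounded and jointly measurable, and equals one for large $|s|$. It represents the ratio of the local noise density to $e^{-V}$.
- For almost every $s$,

$$E\,p_s(\varepsilon)=1,\qquad E\{p_s(\varepsilon)V'(\varepsilon)\}=\kappa^2b(s)-\ddot b(s). \tag{4}$$

The second equation says that the displaced states satisfy the posterior score equation on average. The cost and the local curvature of a profile are

$$\mathcal C=\int\Big[\tfrac12(\dot b^2+\kappa^2b^2)+E\{p_s(\varepsilon)\log p_s(\varepsilon)\}\Big]ds,\qquad q(s)=E\{p_s(\varepsilon)V''(\varepsilon)\}.$$

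For $0\le c\le\infty$ define the *effective precision*

$$\mathcal I(c,\kappa)=\inf\int(\dot\psi^2+q\psi^2)\,ds. \tag{5}$$

The infimum is over profiles with $\mathcal C\le c$ and compactly supported $\psi\in H^1(\mathbb R)$ with $\int\psi^2=1$.

**Theorem 2:** *Consider the single move sampler for the model of section 3.1, under condition (3). Let*

$$\sigma\to0,\qquad n\sigma\to\infty,\qquad \frac{1-\phi}{\sigma}\to\kappa\in[0,\infty),\qquad \sigma\log n\to c\in[0,\infty].$$

*Then*

$$\frac{1-\rho}{\sigma^2}\longrightarrow\kappa^2+\mathcal I(c,\kappa)\quad\text{in probability.}$$

*The function $\mathcal I(\cdot,\kappa)$ is continuous and non-increasing on $[0,\infty]$, with $\mathcal I(0,\kappa)=I$ and $\mathcal I(\infty,\kappa)=\inf V''$. If the noise is not Gaussian, then*

$$\inf V''<\mathcal I(c,\kappa)<I\qquad\text{for }0<c<\infty .$$

To compare this with (1), put

$$\rho_F=\frac{4\phi^2}{(1+\phi^2+\sigma^2I)^2}.$$

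In the limit of Theorem 2, $(1-\rho_F)/\sigma^2\to\kappa^2+I$. Hence $(1-\rho)/(1-\rho_F)\to1$ in probability if and only if $c=0$ or the noise is Gaussian. In particular $\rho_F$ is correct to first order when $n$ grows only polynomially in $1/\sigma$. For non-Gaussian noise, the bound obtained from the least curvature is sharp only when $c=\infty$.

There is also an exact limit at fixed parameter values.

**Theorem 3:** *Consider the single move sampler for the model of section 3.1, under condition (3), with $\sigma>0$ and $0<\phi<1$ fixed. If $V'$ is bounded above or bounded below, then almost surely*

$$\lim_{n\to\infty}\rho=\frac{4\phi^2}{(1+\phi^2)^2}.$$

This is the limiting rate of the sampler run with no observations at all.

### 3.3 Example 1: Gaussian noise

Here $V''=\sigma_\varepsilon^{-2}$, so $h^A=h^H$ and both inequalities in Theorem 1 are equalities. Every profile has $q=\sigma_\varepsilon^{-2}$, and therefore $\mathcal I(c,\kappa)=\sigma_\varepsilon^{-2}$ for all $c$. This agrees with (1), where the rate barely changes once $n\sigma$ is large. Theorem 2 shows that no other noise satisfying (3) has this property.

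### 3.4 Example 2: stochastic volatility

Let the returns be $\beta\exp(\alpha_t/2)\epsilon_t$, with $\beta$ known and $\epsilon_t\sim\mathrm{NID}(0,1)$. Dividing by $\beta$, squaring and taking logarithms leaves the posterior unchanged. It gives additive noise $\varepsilon_t=\log\epsilon_t^2$, with

$$V(z)=\tfrac12(e^z-z)+\text{constant},\qquad V'=V''-\tfrac12,\qquad I=\tfrac12,\qquad \inf V''=0 .$$

Condition (3) holds with $L=1$, and $V'$ is bounded below. The constraint (4) becomes $q=\frac12+\kappa^2b-\ddot b$.

The linearisation of Harvey, Ruiz, and Shephard (1994) treats the noise as Gaussian with variance $\pi^2/2$. Using it in (1) puts $2/\pi^2$ where Theorem 2, with $c=0$, requires $1/2$. When $\kappa=c=0$, this understates $1-\rho$ by the factor $\pi^2/4$.

At $\phi=0.98$ and $\sigma^2=0.02$, the value of $1/(1-\rho)$ is about $95$ according to $\rho_F$ and $221$ according to the linearisation. The limit in Theorem 3 gives about $2451$. These figures only evaluate the formulae, since Theorem 2 gives no error bound at a fixed $\sigma$.

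## 4 Conclusion

For smooth log-concave measurements with finite mean curvatures, the rate of the Gibbs sampler on an AR(1) state lies between two Gaussian rates. Gaussian calculations, including those for blocking schemes, therefore give rigorous bounds for these models.

For persistent models with additive noise satisfying (3), the single move rate is governed by the Fisher information when $n\sigma\to\infty$ and $\sigma\log n\to0$. In longer series with non-Gaussian noise it is governed by rare, uninformative stretches. Because $\rho$ refers to the slowest function of the states, functions of states far from such a stretch may converge faster. We have assumed exact conditional draws and known parameters throughout.

## 5 Appendix

Write $H=\nabla^2W=Q+\operatorname{diag}\{U_t''(x_t)\}$ and $m=E_\Pi x$, and let $C$ denote a constant that may change from line to line. We use the following standard facts.

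- If $H$ is positive definite, then $\operatorname{Var}_\Pi(x)\preceq E_\Pi H^{-1}$. Marginals of log-concave densities are log-concave (Brascamp and Lieb, 1976).
- A real log-concave variable $X$ with standard deviation $s$ satisfies $\Pr(|X-EX|>z)\le e^{1-z/s}$ (Lovász and Vempala, 2007).
- If $W$ is smooth and uniformly convex, the operator $\mathcal L=\Delta-\nabla W\cdot\nabla$ on $L^2(e^{-W})$ has discrete spectrum (Milman, 2018). The compactly supported smooth functions form a core, and they satisfy Bochner's identity $E(\mathcal Lf)^2=E\|\nabla^2f\|_{HS}^2+E(\nabla f'H\nabla f)$ (Bakry, Gentil, and Ledoux, 2014).

### 5.1 The Gaussian bounds

In this subsection expectations are under $\Pi$ unless indicated otherwise.

**Proof of Theorem 1:**

By Lemma 1 below,

$$\rho=\sup_f\frac{\operatorname{Var}E\{f(u)\mid v\}}{\operatorname{Var}f(u)}=\sup_f\frac{\operatorname{Var}E\{f(v)\mid u\}}{\operatorname{Var}f(v)}. \tag{6}$$

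*Lower bound.* Put $M=M(h^A)$. Integrating by parts in one coordinate at a time gives

$$E(\nabla_uW\mid v)=0,\qquad E\{(x-m)\nabla W'\}=\mathrm{Id},\qquad E(\nabla W\nabla W')=M .$$

Hence $M$ is non-singular, and $\operatorname{Var}(x)\succeq M^{-1}$ by the Cauchy–Schwarz inequality.

For a vector $a$, the function $f=a'(\nabla_uW+Jv)$ depends on $u$ alone, and $E(f\mid v)=a'Jv$. Therefore

$$E\operatorname{Var}(f\mid v)=a'M_ua,\qquad \operatorname{Var}E(f\mid v)\ge a'J(M^{-1})_{vv}J'a .$$

With $T=M_u^{-1/2}JM_v^{-1/2}$ we have $(M^{-1})_{vv}=M_v^{-1/2}(\mathrm{Id}-T'T)^{-1}M_v^{-1/2}$. Choose $M_u^{1/2}a$ to be a leading left singular vector of $T$, of unit length. The first quantity in the display is then $1$, and the second is at least $\rho_G(h^A)/\{1-\rho_G(h^A)\}$. Their sum is $\operatorname{Var}f$, so (6) gives $\rho\ge\rho_G(h^A)$.

*Upper bound.* Now put $M=M(h^H)$. If $M$ is singular then $\rho_G(h^H)=1$ by (2), and if $J=0$ then $\rho=0$. We exclude both cases. Let $\gamma=\mathrm N(0,M^{-1})$. Since $W-\frac12x'Mx$ is a sum of functions of single coordinates,

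$$d\Pi/d\gamma=k_1(u)k_2(v)$$

for positive functions $k_1$ and $k_2$.

Take canonical coordinates under $\gamma$. These are invertible linear maps $u\mapsto(Z_0,u^*)$ and $v\mapsto(Z_1,v^*)$, each giving a standard normal vector. The only non-zero cross-covariance is $\operatorname{Cov}(Z_0,Z_1)=e^{-\Gamma}$, with $\Gamma$ diagonal and positive. Its least diagonal entry $\Gamma_*$ satisfies $e^{-2\Gamma_*}=\rho_G(h^H)$.

Realise $Z_0$ and $Z_1$ as the endpoints of a stationary Ornstein–Uhlenbeck process

$$dZ_s=-\Gamma Z_s\,ds+(2\Gamma)^{1/2}dB_s,\qquad 0\le s\le1,$$

independent of $(u^*,v^*)$. Multiply the joint law by $k_1(u)k_2(v)$, and work under this new law. Then $x=(u,v)$ has distribution $\Pi$, while the law of the path given $x$ is unchanged.

It follows that $Z_s=A_sx+N_s$, where $N_s$ is Gaussian and independent of $x$. Since $Z_s$ was standard normal under the original law,

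$$A_sM^{-1}A_s'+\operatorname{Var}(N_s)=\mathrm{Id}.$$

Apply Lemma 2 to $x$ and the Gaussian Poincaré inequality to $N_s$. By subadditivity of variance on a product space,

$$\operatorname{Var}F(Z_s)\le E|\nabla F(Z_s)|^2 \tag{7}$$

for every bounded smooth $F$.

Let $f(v)$ be bounded. By Bayes' formula and the Markov property,

$$E\{f(v)\mid u,\ Z_r\ (r\le s)\}=f_s(Z_s),\qquad f_s(z)=\frac{E_\gamma(fk_2\mid Z_s=z)}{E_\gamma(k_2\mid Z_s=z)},$$

where $E_\gamma$ refers to the original law. Under that law the precision matrix of $v$ given $Z_s$ is at least $M_v$. Also $k_2(v)\exp(-v'M_vv/2)$ has Gaussian tails, because $Q_{vv}$ is positive definite and the $U_t$ are convex. So $f_s(z)$ is well defined and smooth in $(s,z)$ for $s<1$.

The process $f_s(Z_s)$ is therefore a bounded continuous martingale on $[0,1)$. By Itô's formula its quadratic variation is $2\int_0^s\nabla f_r'\,\Gamma\,\nabla f_r\,dr$, since an equivalent change of law does not alter quadratic variation. With $w(s)=\operatorname{Var}f_s(Z_s)$, inequality (7) gives

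$$w(s)-w(0)\ge2\Gamma_*\int_0^sw(r)\,dr .$$

Thus $e^{2\Gamma_*s}w(0)\le w(s)\le\operatorname{Var}f(v)$. Letting $s\uparrow1$ yields

$$\operatorname{Var}E\{f(v)\mid u\}=w(0)\le\rho_G(h^H)\operatorname{Var}f(v).$$

Bounded functions are dense in $L^2$, so (6) completes the proof. ∎

**Lemma 1:** *Equation (6) holds for every order of updating.*

For two blocks this is due to Liu, Wong, and Kong (1994). The reduction to two blocks is the classical argument for the conjugacy of Coxeter elements; see Humphreys (1990).

**Proof of Lemma 1:**

The update of block $i$ is an orthogonal projection $P_i$. Projections of non-adjacent blocks commute, by conditional independence. So the sweep depends only on the relative order of adjacent blocks. Encode this order by integers $k_i$, with $k_{i+1}=k_i+1$ if block $i$ precedes block $i+1$, and $k_{i+1}=k_i-1$ otherwise.

A factor with minimal $k_i$ can be commuted to the front of the product. Moving it from the front to the back preserves the spectral radius and raises $k_i$ by two. Repeat this while $\max k-\min k\ge2$. The maximum never increases, so the process stops. When it does, all blocks of one parity precede all blocks of the other.

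Hence $\rho$ is the spectral radius, on mean zero functions, of the product of the projections $E(\cdot\mid u)$ and $E(\cdot\mid v)$. For two orthogonal projections this is the squared norm of their product, in either order, which is (6). ∎

**Lemma 2:** *If $M=M(h^H)$ is non-singular, then $\operatorname{Var}f\le E(\nabla f'M^{-1}\nabla f)$ for every bounded smooth $f$.*

**Proof of Lemma 2:**

Let $F$ be an integrable vector field. Jensen's inequality gives $E(F'QF)\ge(EF)'Q(EF)$, and the Cauchy–Schwarz inequality gives $E(U_t''F_t^2)\ge h_t^H(EF_t)^2$. Adding these,

$$E(F'HF)\ge(EF)'M(EF). \tag{8}$$

We show that (8) implies the lemma.

Suppose first that $W$ is uniformly convex. Both (8) and the conclusion are invariant under linear changes of coordinates, so we may take $M=\mathrm{Id}$. Let $\lambda$ be the spectral gap of $-\mathcal L$, let $f$ be a corresponding eigenfunction with $Ef^2=1$, and put $F=\nabla f$. Then $E|F|^2=\lambda$. Approximating $f$ from the core in Bochner's identity gives

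$$\lambda^2\ge\sum_tE|\nabla F_t|^2+E(F'HF).$$

By the definition of $\lambda$, the sum is at least $\lambda\sum_t\operatorname{Var}F_t=\lambda^2-\lambda|EF|^2$. Therefore

$$\lambda|EF|^2\ge E(F'HF)\ge|EF|^2 .$$

The middle term is positive, so $EF\ne0$ and $\lambda\ge1$, as required.

In general, let $\Pi_\delta$ have density $w=e^{-\delta|x|^2/2}/z_\delta$ with respect to $\Pi$. Since $w\ge z_\delta w^2$, applying (8) to $wF$ shows that $\Pi_\delta$ satisfies (8) with $z_\delta M$ in place of $M$. Its potential is uniformly convex, so the first case applies. Now let $\delta\to0$, so that $z_\delta\to1$. ∎

**Proof of Corollary 1:**

For single moves, (2) and a change of signs give

$$\rho_G(h)^{1/2}=\max_{\psi\ne0}\frac{2|\phi|\sum_t\psi_t\psi_{t+1}}{\sum_t\sigma^2(Q_{tt}+h_t)\psi_t^2}.$$

For the lower bound, give $\psi$ the values $\sin\{i\pi/(k+1)\}$, $i=1,\dots,k$, on $S$ and zero elsewhere.

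For the upper bound, put $N=\sum_{t<n}(\psi_t^2+\psi_{t+1}^2)$. The numerator is at most $|\phi|N$, and the denominator is at least $\frac12(1+\phi^2+\sigma^2\min_th_t)N$. Now apply Theorem 1. ∎

**Proof of Corollary 2:**

The second derivative of $\theta\mapsto\log Ee^{\theta x_t}$ is the variance of $x_t$ under an exponential tilt of $\Pi$. By the Brascamp–Lieb inequality it is at most $(Q^{-1})_{tt}=\sigma^2/(1-\phi^2)$. Hence

$$E\,e^{\theta(x_t-m_t)}\le\exp\Big\{\frac{\theta^2\sigma^2}{2(1-\phi^2)}\Big\}. \tag{9}$$

So $h^A_t$ is finite, and $h_t^A=h_t^H\,Ee^{x_t}Ee^{-x_t}\le Kh_t^H$ with $K=\exp\{\sigma^2/(1-\phi^2)\}$. It follows that $M(h^H)\succeq M(h^A)/K$, while $M^\circ(h^H)\preceq M^\circ(h^A)$. The result follows from (2) and Theorem 1. ∎

### 5.2 The limiting rates

Expectations without a subscript now refer to the data generating process. We begin with four observations.

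First, let $z_0$ be the mode of the noise density. Integrating (3) gives

$$V''(z+w)\le e^{L|w|}V''(z), \tag{10}$$

as well as $V''\le V''(z_0)+L|V'|$ and $|V'(z)|\le V''(z_0)|z-z_0|+L\{V(z)-V(z_0)\}$. Since $V$ grows at least linearly, $V'(\varepsilon)$ and $V''(\varepsilon)$ have moments of all orders. For the same reason, (10) gives $E\,V''(\varepsilon)^{-\delta_0}<\infty$ for some $\delta_0>0$.

Second, the law of $y-x$ under $\Pi$ is the conditional law of $\varepsilon$ given $y$. When $\phi=1$ this holds with "given $y$" read as "given the differences of $y$", and we use that reading throughout. Hence

$$h^A_t=E\{V''(\varepsilon_t)\mid y\},\qquad E(\xi\mid y)=0,\quad\text{where }\xi_t=(Q\alpha)_t-V'(\varepsilon_t). \tag{11}$$

The vector $Q\alpha$ is $\mathrm N(0,Q)$ and is independent of $\varepsilon$.

Third,

$$\sigma^2\psi'Q\psi=\phi\sum_t(\psi_{t+1}-\psi_t)^2+(1-\phi)^2\sum_t\psi_t^2+\phi(1-\phi)(\psi_1^2+\psi_n^2). \tag{12}$$

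Fourth, for a function $g(s)$ and an integer $t$, write $g_t$ for the average of $g$ over $[\sigma t,\sigma t+\sigma)$. To *place $g$ at $j$* means to form the vector $(g_{t-j})_{t\le n}$. If a compactly supported $\beta\in H^1$ is placed away from the two ends of the series, then (12) gives

$$\sigma\beta'Q\beta\to\int(\dot\beta^2+\kappa^2\beta^2). \tag{13}$$

**Proof of Theorem 2:**

We use Lemmas 3, 4 and 6, which follow the proof. Write $\mathcal I=\mathcal I(c,\kappa)$. It is enough to show that

$$\Theta=2\sigma^{-2}(1-\rho^{1/2})\to\kappa^2+\mathcal I\quad\text{in probability.}$$

Continuity in $c$ then follows by a diagonal argument, because the convergence holds along every admissible sequence of parameters. The other properties of $\mathcal I$ are in Lemma 6.

*Step 1: reduction of the lower bound.* Let $\lambda$ be the least eigenvalue of $M(h^H)$. Since $M^\circ(h)\preceq2\sigma^{-2}\mathrm{Id}+M(h)$, Theorem 1 and (2) give

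$$\Theta\ge\frac{2\lambda}{2+\sigma^2\lambda}.$$

By (12), $\lambda\ge(1-\phi)^2\sigma^{-2}+\inf V''$. This proves the lower bound when $c=\infty$.

Let $c<\infty$. By Lemma 3(a), with probability tending to one, $h^H_t/h^A_t\to1$ uniformly in $t$. In view of (12), it remains to show that the minimum of

$$\mathcal E(\psi)=\sigma^{-1}\sum_t(\psi_{t+1}-\psi_t)^2+\sigma\sum_th_t^A\psi_t^2,\qquad\text{subject to }\sigma\sum_t\psi_t^2=1,$$

is at least $\mathcal I-o_p(1)$.

We localise by the IMS formula (Cycon, Froese, Kirsch, and Simon, 1987). Fix $R$ and put $\chi_i(t)=\chi(\sigma t/R-i)$, where $\chi(z)=\cos(\pi z/2)$ on $[-1,1]$ and $\chi=0$ elsewhere. Then $\sum_i\chi_i^2=1$ and

$$\sum_i\mathcal E(\chi_i\psi)=\mathcal E(\psi)+\sigma^{-1}\sum_t\psi_t\psi_{t+1}\sum_i\{\chi_i(t+1)-\chi_i(t)\}^2\le\mathcal E(\psi)+CR^{-2}.$$

As $R$ is arbitrary, we need only treat normalised $\psi$ supported on $\{j+1,\dots,j+k\}$ for some $j$, with $k\le2R/\sigma+1$. We may take $\psi\ge0$. We may also assume $\mathcal E(\psi)\le I$, since $\mathcal I\le I$. Then

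$$|\psi_t-\psi_r|\le(I\sigma|t-r|)^{1/2}. \tag{14}$$

*Step 2: the lower bound for localised vectors.* The set of non-negative $\omega\in H_0^1[0,2R+1]$ with $\int\dot\omega^2\le I$ is totally bounded in the uniform norm. Given a small $\delta>0$, divide it into finitely many classes of diameter at most $\delta$. In class $i$ choose $\tilde\omega_i$ whose value of $\int\dot\omega^2$ is within $\delta$ of the infimum over the class. Put $\omega_i=(\tilde\omega_i-2\delta)_+$.

Apply Lemma 4 to each $g=\omega_i^2$, with $a=G(\omega_i^2)-\delta$ and a common $R_1\ge2R+2$. We work on the event, of probability tending to one, on which all the conclusions hold.

Suppose that $R_1\le\sigma j\le\sigma n-R_1$. The linear interpolant of $\sigma(t-j)\mapsto\psi_t$ belongs to some class $i$. By (14), for small $\sigma$ the corresponding step function lies between $\omega_i$ and $\omega_i+4\delta$. Hence

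$$\mathcal E(\psi)\ge\int\dot\omega_i^2+G(\omega_i^2)-2\delta\ge\mathcal I\int\omega_i^2-2\delta\ge\mathcal I\,\{1-4\delta(2R+1)^{1/2}\}^2-2\delta ,$$

where the middle inequality follows from (5).

For the remaining $j$, the support of $\psi$ lies within $2R_1/\sigma$ of an end of the series. Fix $\delta'>0$. By (11) and the law of large numbers, the average of $h_t^A$ over any given run of $\lceil\delta'/\sigma\rceil$ times tends to $I$ in $L^1$. A bounded number of such runs covers the two end regions. By (14), $\psi_t^2$ is bounded and varies by at most $C\sqrt{\delta'}$ on each run. Since $\delta'$ is arbitrary,

$$\sigma\sum_th_t^A\psi_t^2\to I\quad\text{in probability,} \tag{15}$$

uniformly over these $\psi$. Letting $\delta\to0$ and then $R\to\infty$ proves the lower bound.

*Step 3: reduction of the upper bound.* Let $\psi$ be a function admissible in (5), placed away from the ends. Theorem 1, (2) and (13) give

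$$\Theta\le\{1+o(1)\}\Big(\kappa^2+\int\dot\psi^2+\sigma\sum_th_t^A\psi_{t-j}^2\Big). \tag{16}$$

If $c=0$, place $\psi$ in the middle of the series. The argument for (15) shows that the last term tends to $I$. Since $\int\dot\psi^2$ can be arbitrarily small, this case is complete.

Let $c>0$. Mixing a profile with the null profile $(0,1)$ lowers its cost at least proportionally and changes $q$ linearly. So (5) is unchanged if we require $\mathcal C<c$. Fix such a profile and a function $\psi$. We shall find a data dependent $j$ for which the last term in (16) tends to $\int q\psi^2$ in probability. That will finish the proof.

*Step 4: the profile occurs in the series.* Choose $\mathcal C<c_1<c_2<c$ and put $n'=\lfloor e^{c_2/\sigma}\rfloor$, so that $n'\le n$ eventually. Within $\{2,\dots,n'-1\}$ choose $N$ disjoint windows $\{t:|t-j|\le2\sigma^{-2}\}$, with $\sigma\log N\to c_2$.

For each centre $j$, place $b$ and $p$ at $j$. Let $\Pr_j$ be the law under which $\alpha_t$ is shifted by $b_{t-j}$ and $\varepsilon_t$ has density $p_{t-j}e^{-V}$, with independence retained. Its likelihood ratio with respect to the true law is

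$$\Lambda_j=\exp(b'Q\alpha-\tfrac12b'Qb)\prod_tp_{t-j}(\varepsilon_t).$$

This depends only on the $\eta_t$ and $\varepsilon_t$ in window $j$, so the $\Lambda_j$ are independent under the true law.

Under $\Pr_j$, the mean of $\sigma\log\Lambda_j$ is at most $\mathcal C+o(1)$, by (13) and the convexity of $z\log z$. Its variance is $O(\sigma)$, since $p$ is bounded. Thus $\tilde\Lambda_j=\Lambda_j1\{\Lambda_j\le e^{c_1/\sigma}\}$ satisfies

$$E\tilde\Lambda_j\to1,\qquad \operatorname{Var}\Big(N^{-1}\sum_j\tilde\Lambda_j\Big)\le e^{c_1/\sigma}/N\to0 .$$

Hence $N^{-1}\sum_j\Lambda_j\to1$ in $L^1$. For any events $A_j$ it follows that

$$\Pr\Big(\bigcup_jA_j\Big)\ge\min_j\Pr\nolimits_j(A_j)-o(1). \tag{17}$$

Put $\Sigma=(Q+\mathrm{Id})^{-1}$ and $\zeta=\Sigma\xi$. Inequality (19) below, with all $D_r=1$, shows that every entry of $\Sigma$ is $O(\sigma)$. Second difference quotients of $b$ converge to $\ddot b$ in $L^1$, so (4) gives $\sigma\sum_t|E_j\xi_t|\to0$. Therefore $\max_t|E_j\zeta_t|\to0$.

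We also have $\Sigma Q\Sigma\preceq\Sigma$ and $\Sigma^2\preceq\Sigma$. Treating the Gaussian and noise parts of $\xi$ separately, the Marcinkiewicz–Zygmund inequality shows that the sixth central moment of $\zeta_t$ under $\Pr_j$ is $O(\sigma^3)$. A window contains only $O(\sigma^{-2})$ times, so the maximum of $|\zeta_t|$ over window $j$ tends to zero in $\Pr_j$-probability.

Choose $K_1$ so that $\Pr_j(|\varepsilon_t|>K_1)\le1/4$ for all $j$ and $t$. Let $A_j$ be the event on which:

1. $|\zeta_t|\le\delta_\sigma$ throughout window $j$;
2. in every run of $k_0=\lceil\sigma^{-1/2}\rceil$ times in the window, at least half satisfy $|\varepsilon_t|\le K_1$;
3. $\big|\sigma\sum_t\psi_{t-j}^2V''(\varepsilon_t)-\int q\psi^2\big|\le\delta_\sigma$.

If $\delta_\sigma\to0$ slowly enough, then $\min_j\Pr_j(A_j)\to1$. We have just shown this for the first condition. The second follows from Hoeffding's inequality and the third from Chebyshev's. By (17), some $A_j$ occurs with probability tending to one.

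*Step 5: the posterior follows the states on that stretch.* Suppose that $A_j$ occurs and that the conclusions of Lemma 3 hold for $t\le n'$. Put $e=m-\alpha+\zeta$. Since $Q\zeta=\xi-\zeta$, we have $(Qe)_t=(Qm)_t-V'(\varepsilon_t)-\zeta_t$. By Lemma 3(b), throughout the window,

$$\frac{\phi}{\sigma^2}(e_{t+1}-2e_t+e_{t-1})=\frac{(1-\phi)^2}{\sigma^2}e_t+V'(\varepsilon_t)-V'(\varepsilon_t-e_t+\zeta_t+r_t)+\zeta_t. \tag{18}$$

Fix $\delta>0$ and let $\nu=\delta\min\{V''(z):|z|\le K_1+\delta\}$. For small $\sigma$, whenever $e_t\ge2\delta$ the right side of (18) is at least

$$\nu1\{|\varepsilon_t|\le K_1\}-\nu/4 .$$

Suppose that $e_t>3\delta$ at some $t$ with $\psi_{t-j}\neq0$. Start at whichever of $t$ and $t+1$ has the larger value of $e$, and walk away from the other. As long as $e$ has stayed above $2\delta$, summing (18) and using condition 2 shows that the $k$th increment of $e$ is at least

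$$\frac{\nu\sigma^2}{\phi}\Big(\frac{k-k_0}{2}-\frac k4\Big)=\frac{\nu\sigma^2(k-2k_0)}{4\phi}.$$

The negative terms in this bound sum to $O(\sigma^2k_0^2)=O(\sigma)$. By induction, $e$ stays above $2\delta$ for $\lfloor\sigma^{-2}\rfloor$ steps, all within the window. It then exceeds a positive multiple of $\sigma^{-2}$, which contradicts Lemma 3(c). The same argument excludes $e_t<-3\delta$.

Thus $m_t-\alpha_t\to0$ uniformly over the times with $\psi_{t-j}\ne0$. By Lemma 3(a) and (10), $h_t^A=\{1+o(1)\}V''(\varepsilon_t)$ at those times. Condition 3 now gives the limit required in Step 3. ∎

**Lemma 3:** *In the limit of Theorem 2, let $n'\le n$ with $\sigma\log n'$ bounded. There is a constant $K$ such that, with probability tending to one, for all $t\le n'$:*

*(a) the ratios of $h_t^A$ and $h_t^H$ to $V''(y_t-m_t)$ are within $K\sqrt\sigma$ of one;*

*(b) $(Qm)_t=V'(y_t-m_t+r_t)$ for some $r_t$ with $|r_t|\le K\sqrt\sigma$;*

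*(c) $|\alpha_t-m_t|\le\sigma^{-1}$.*

**Proof of Lemma 3:**

Let $S$ be a run of $k=\lceil1/\sigma\rceil$ times containing $t$. For $F\in\mathbb R^n$ and $r\in S$,

$$F_t^2\le2F_r^2+2k\sum_i(F_{i+1}-F_i)^2 .$$

Let $D_1,\dots,D_n$ be positive, with average $\bar D$ over $S$. Averaging the last inequality with weights proportional to $D_r$, and using (12), gives $F_t^2\le C\sigma(1+\bar D^{-1})F'\{Q+\operatorname{diag}(D)\}F$. Equivalently,

$$\big[\{Q+\operatorname{diag}(D)\}^{-1}\big]_{tt}\le C\sigma(1+\bar D^{-1}). \tag{19}$$

Take $D_r=V''(y_r-x_r)$. The Brascamp–Lieb inequality gives $\operatorname{Var}_\Pi(x_t)\le C\sigma(1+E_\Pi\bar D^{-1})$. Once $\delta_0k\ge1$, Jensen's inequality and the inequality of arithmetic and geometric means give

$$E\big\{(E_\Pi\bar D^{-1})^{\delta_0k}\big\}\le E\prod_{r\in S}V''(\varepsilon_r)^{-\delta_0}=C_0^k,\qquad C_0=E\,V''(\varepsilon)^{-\delta_0}.$$

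So $\Pr(E_\Pi\bar D^{-1}>K_0)\le(C_0K_0^{-\delta_0})^k$, which is $o(1/n')$ for large $K_0$.

With probability tending to one, therefore, $\operatorname{Var}_\Pi(x_t)\le C\sigma$ for all $t\le n'$. By log-concavity we then have

$$\Pi(|x_t-m_t|>z)\le\exp\{1-z/(C\sqrt\sigma)\}.$$

Taking $z=\sigma^{-1}$ and summing over $t\le n'$ proves (c). The tail bound also gives $E_\Pi e^{L|x_t-m_t|}=1+O(\sqrt\sigma)$, which with (10) proves (a).

Finally, $(Qm)_t=E_\Pi V'(y_t-x_t)$ by (11). By (10), this differs from $V'(y_t-m_t)$ by at most

$$V''(y_t-m_t)\,E_\Pi\big(|x_t-m_t|e^{L|x_t-m_t|}\big)=O(\sqrt\sigma)\,V''(y_t-m_t).$$

Within unit distance of $y_t-m_t$ we have $V''\ge e^{-L}V''(y_t-m_t)$. The intermediate value theorem gives (b). ∎

**Lemma 4:** *In the limit of Theorem 2, let $c<\infty$. Let $g\ge0$ be continuous with compact support, and let*

$$a<G(g)=\inf\Big\{\int gq:\ \mathcal C\le c\Big\}.$$

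*For all sufficiently large $R_1$, with probability tending to one, $\sigma\sum_tg_{t-j}h_t^A>a$ for every integer $j$ with $R_1\le\sigma j\le\sigma n-R_1$.*

**Proof of Lemma 4:**

For compactly supported $\beta\in H^1$ define

$$\ell(z_1,z_2)=\log E\exp\{-z_1V''(\varepsilon)-z_2V'(\varepsilon)\},\qquad \Phi(g,\beta)=\int\Big\{\tfrac12(\dot\beta^2+\kappa^2\beta^2)+\ell(g,\beta)\Big\}ds .$$

The function $\ell$ is convex and lower semicontinuous, and may take the value $+\infty$. By Jensen's inequality, $\ell(z_1,z_2)\ge-z_1I$. We claim that there are $\theta>0$ and $\beta$ with

$$\theta a+\Phi(\theta g,\beta)<-c. \tag{20}$$

If $c=0$, then $G(g)=I\int g=-\lim_{\theta\downarrow0}\Phi(\theta g,0)/\theta$, and (20) follows.

If $c>0$, note that the profiles form a convex set on which $\mathcal C$ is convex and $q$ is linear. So $G(g)$ is a finite, convex, non-increasing function of $c$. A subgradient $-\mu\le0$ at $c$ gives $\int gq+\mu(\mathcal C-c)\ge G(g)$ for every profile. Take $1/\theta$ slightly larger than $\mu$. Since $\mathcal C\ge0$, we obtain

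$$\inf_{\text{profiles}}\Big(\theta\int gq+\mathcal C\Big)>\theta a+c .$$

Lemma 5, applied to $\theta g$, now gives (20).

Let $(-R_1+1,R_1-1)$ contain the supports of $g$ and $\beta$, and place both functions at $j$. By (11),

$$-\theta\sum_tg_{t-j}h_t^A=E\Big\{-\theta\sum_tg_{t-j}V''(\varepsilon_t)+\beta'\xi\ \Big|\ y\Big\}.$$

The conditional Jensen inequality therefore gives

$$\log E\exp\Big(-\theta\sum_tg_{t-j}h_t^A\Big)\le\tfrac12\beta'Q\beta+\sum_t\ell(\theta g_t,\beta_t)\le\frac{\Phi(\theta g,\beta)+o(1)}{\sigma}.$$

The last step uses (13) and the convexity of $\ell$. By Markov's inequality, the probability of failure at $j$ is at most $\exp[\{\theta a+\Phi(\theta g,\beta)+o(1)\}/\sigma]$. There are at most $n=\exp[\{c+o(1)\}/\sigma]$ values of $j$, so (20) completes the proof. ∎

**Lemma 5:** *For continuous, compactly supported $g\ge0$,*

$$\inf_{\text{profiles}}\Big(\int gq+\mathcal C\Big)\le-\inf_\beta\Phi(g,\beta).$$

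**Proof of Lemma 5:**

Write $\Phi_*=\inf_\beta\Phi(g,\beta)$, so that $-I\int g\le\Phi_*\le0$. Let $[-R_0,R_0]$ contain the support of $g$, and let $R>R_0+1$.

Define $\ell_K$ as $\ell$, but with the expectation restricted to the event $\{V(\varepsilon)\le K\}$. Define $\Phi_K$ on $H^1_0[-R,R]$ as $\Phi(g,\cdot)$, using $\ell_K$ and integrating over $[-R,R]$. Since $\ell_K$ is smooth, convex and Lipschitz, $\Phi_K$ is convex and continuous, with weakly compact sublevel sets. It increases to $\Phi(g,\cdot)$ as $K\to\infty$, so the minima converge. For large $K$, a minimiser $b$ of $\Phi_K$ therefore satisfies $\Phi_K(b)\ge\Phi_*-1/R$.

On $[-R,R]$ put

$$p_s=1\{V\le K\}\exp\big[-g(s)V''-b(s)V'-\ell_K\{g(s),b(s)\}\big].$$

This is bounded and has mean one. The Euler–Lagrange equation for $b$ is the second equation of (4). Moreover $E(p_s\log p_s)=-gq-b(\kappa^2b-\ddot b)-\ell_K(g,b)$. Integrating by parts, the contribution of $[-R,R]$ to $\int gq+\mathcal C$ equals

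$$-\Phi_K(b)\le-\Phi_*+1/R .$$

In particular $\int\dot b^2$ is bounded independently of $R$.

It remains to remove the corners of $b$ at $\pm R$. The set $\{V\le K\}$ is an interval with equal values of $V$ at its endpoints, so the integral of $V'e^{-V}$ over it is zero. The convex function $\ell_K(0,\cdot)$ thus has zero derivative at the origin.

On $[R_0,R]$ we have $\ddot b=\kappa^2b+\partial_2\ell_K(0,b)$, which has the sign of $b$. So $|b|$ is convex there and vanishes at $R$. It follows that $|\dot b|\ge|\dot b(R)|$ on this interval, and hence $\dot b(R)^2\le C/(R-R_0)$.

Fix a bounded function $\varphi$ with $E\varphi(\varepsilon)=0$ and $E(\varphi V')=1$. For $s=R+z$ with $0<z\le1$, set

$$b(s)=\dot b(R)\,z(1-z)^2,\qquad p_s=1+\{\kappa^2b(s)-\ddot b(s)\}\varphi .$$

Do the same at $-R$, and use the null profile elsewhere. For large $R$ this defines a profile. Since $E(p\log p)\le E(p-1)^2$, the added cost is $O\{1/(R-R_0)\}$. The integral $\int gq$ is unchanged. Let $R\to\infty$. ∎

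**Lemma 6:** *The function $\mathcal I(\cdot,\kappa)$ is non-increasing, with $\mathcal I(0,\kappa)=I$ and $\mathcal I(\infty,\kappa)=\inf V''$. If $V''$ is not constant and $0<c<\infty$, then $\inf V''<\mathcal I(c,\kappa)<I$.*

**Proof of Lemma 6:**

Monotonicity is immediate. Zero cost forces $q=I$, which gives the value at $c=0$.

Let $\varphi$ be bounded with $E\varphi(\varepsilon)=0$. Let $B$ be smooth with compact support, and put $w=\kappa^2B-\ddot B$. Then

$$b=E(\varphi V')B,\qquad p_s=1+w(s)\varphi$$

is a profile whenever $p\ge0$, and it has $q=I+wE(\varphi V'')$. Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$.

For $c=\infty$, note first that $q\ge\inf V''$ for every profile. Choose $\varphi$ with $\inf\varphi>-1$ and with $I+E(\varphi V'')$ as close to $\inf V''$ as we wish. It suffices to find $B$ for which $w=1$ on an arbitrarily long interval and $-\delta\le w\le1+\delta$, where $\delta$ is small enough to ensure $p\ge0$. If $\kappa>0$, take $B(s)=\kappa^{-2}\chi(s/R)$ with $R$ large. If $\kappa=0$, choose a smooth, even, compactly supported $w$ of this kind with $\int w=0$, and integrate $-w$ twice.

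Now suppose that $V''$ is not constant and $0<c<\infty$. Choose $\varphi$ with $E(\varphi V'')<0$, and take $B\ge0$ non-zero and small enough to give a profile with $\mathcal C\le c$. Then $q-I$ is compactly supported, is not identically zero, and has non-positive integral. Such a potential has a bound state (Simon, 1976). To see this directly, take a smooth, compactly supported $\omega$ with $\int(q-I)\omega<0$, and put $\psi=\chi(\cdot/R)+\delta\omega$. Then

$$\int\{\dot\psi^2+(q-I)\psi^2\}\le C/R+2\delta\int(q-I)\omega+C\delta^2<0$$

for small $\delta$ and then large $R$. Hence $\mathcal I(c,\kappa)<I$.

Finally put $d=(I-\inf V'')/2>0$. At any $s$ with $q(s)\le I-d$, the entropy inequality gives

$$E(p_s\log p_s)\ge-\theta q(s)-\ell(\theta,0)\ge\theta d-o(\theta).$$

This is a positive constant for a fixed small $\theta$. The set of such $s$ therefore has measure at most $Cc$. Let $\int\psi^2=1$ and $z^2=\int\dot\psi^2$, so that $\sup\psi^2\le z$. Then

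$$\int(\dot\psi^2+q\psi^2)\ge\inf V''+z^2+d(1-Ccz)_+ .$$

The sum of the last two terms is bounded away from zero over $z\ge0$. ∎

**Proof of Theorem 3:**

Corollary 1 gives $\rho\le4\phi^2/(1+\phi^2)^2$ for every $n$.

For the reverse inequality, we may change the signs of all variables and assume that $V'$ is bounded below. The entries $\sigma^2\phi^{|r-t|}/(1-\phi^2)$ of $Q^{-1}$ are positive and have bounded row sums. Since $(Qm)_t=E_\Pi V'(y_t-x_t)$, it follows that $m_t\ge-C$ for all $t$, all $n$ and all data. Inequality (9) used only the convexity of the $U_t$. Together with (10) it gives

$$h_t^A\le CV''(y_t-m_t)\le C\sup_{z\le y_t+C}V''(z).$$

The function $V''$ is integrable near $-\infty$ and has a Lipschitz logarithm, so $V''(z)\to0$ as $z\to-\infty$.

The process $y_t$ is stationary and ergodic, with positive finite dimensional densities. Almost surely, therefore, for every $k$ and every $\delta>0$ it contains a run of $k$ values so negative that the last bound is below $\delta$. For all $n$ beyond the end of this run, Corollary 1 gives

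$$\rho\ge\frac{4\phi^2\cos^2\{\pi/(k+1)\}}{(1+\phi^2+\sigma^2\delta)^2}.$$

Let $k\to\infty$ and $\delta\to0$. ∎
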